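# The Limits of Response Selection in Policy-Space Response Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Global PSRO trains many approximate best responses and keeps the one that minimizes Population Exploitability (PE). We determine how few iterations any selection of this kind can achieve. Each added strategy must be a $\delta$-best response to some mixture of the population, but the selector may choose both with full knowledge of the game. We prove the following worst-case bounds for symmetric zero-sum games with $N$ strategies, payoffs in $[-1,1]$, and small $\delta$ and $\varepsilon$.

With stochastic responses, $\Theta(\min\{N,\delta^{-1/2}\})$ iterations are necessary and sufficient to reach an exact equilibrium. When $N$ is unrestricted, greedy PE minimization takes $\Theta(\delta^{-1})$ iterations and is therefore quadratically suboptimal. With pure responses, reaching PE at most $\varepsilon$ takes $\Theta(\log N/(\varepsilon\delta))$ iterations when $\delta\le\varepsilon$ and $N\ge(\varepsilon\delta)^{-2}$. Reaching an exact equilibrium of odd support size $S\le N/2$ takes $S+\Theta(\min\{N,\delta^{-2}\log(2+N\delta^2)\})$ pure responses.

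In general-sum games, linearly many iterations can be necessary even at a small constant tolerance. Our upper bounds are existence results that use the full payoff matrix.

## 1. Introduction

The double oracle algorithm (McMahan et al., 2003) and Policy-Space Response Oracles (PSRO; Lanctot et al., 2017) solve a large game by growing a population of strategies. Each new strategy responds to a mixture of the earlier ones. Because every response needs a training run, the number of iterations is a basic measure of cost.

Zhang et al. (2026) argue that this cost can be reduced by using information about the full game. They show that every meta-strategy solver (MSS) that sees only restricted payoffs either fails or needs all $N$ strategies on some game. On specially constructed games of this kind, a fully informed solver reaches an equilibrium of support size $S$ within $S+2$ iterations. This motivates their algorithm, Global PSRO, which generates a pool of responses and selects the one with the lowest post-expansion PE.

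How far can such selection go in an *arbitrary* game? With exact best responses the answer is known: the bigger-number game forces $N-1$ iterations for every solver (Zhang & Sandholm, 2024; Li & Huang, 2026). However, the candidates that Global PSRO trains are approximate, stochastic responses, and its diversity variant gives up payoff on purpose. A selector can exploit this freedom. We measure it by a tolerance $\delta$ and study the best that an omniscient selector can do.

Our contributions are the following. The first three concern symmetric zero-sum games with payoffs in $[-1,1]$ and small $\delta,\varepsilon$.

- **The optimal rate.** In every game, $O(\delta^{-1/2})$ well-chosen stochastic responses reach an exact equilibrium, whatever the size of the game. In some games, every selector needs $\Omega(\delta^{-1/2})$ iterations to reach even constant PE.
- **The PE objective.** Minimizing PE over all stochastic $\delta$-responses reaches an equilibrium within $\lceil1/\delta\rceil$ iterations. It can need $\Omega(1/\delta)$, however ties are broken.
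- **Pure responses.** The $S+2$ shortcut extends to all games with an additive overhead of $O(\delta^{-2}\log(2+N\delta^2))$. This is optimal for odd $S\le N/2$ and $\delta\ge N^{-1/2}$. For a target PE of $\varepsilon\ge\delta$, the optimal count is $\Theta(\log N/(\varepsilon\delta))$ when $N\ge(\varepsilon\delta)^{-2}$.
- **General-sum games.** Zhang et al. leave this extension for future work. We give bimatrix games in which every selector needs $\Omega(N)$ iterations at a small constant tolerance and target PE.

## 2. Preliminaries

### 2.1 Games

A symmetric zero-sum game is a skew-symmetric matrix $A\in[-1,1]^{N\times N}$. Mixed strategies form the simplex $\Delta$, whose vertices are the pure strategies. The payoff of $y$ against $x$ is $U(y,x)=y^\top Ax$, so $U(x,x)=0$. Unless stated otherwise, "game" has this meaning. All implied constants are absolute.

### 2.2 Exploitability and Approximate Responses

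The exploitability of $x$ and the *slack* of $y$ against $x$ are

$$\operatorname{ex}(x)=\max_i(Ax)_i,\qquad r(y,x)=\operatorname{ex}(x)-U(y,x).$$

Both are nonnegative, and $r$ is affine in $y$. A strategy $x$ is a Nash equilibrium (NE) if $\operatorname{ex}(x)=0$. We call $y$ a *$\delta$-response* to $x$ if $r(y,x)\le\delta$.

### 2.3 Population Exploitability

A population is a finite set $P\subset\Delta$. By the minimax theorem, its PE is

$$\mathcal{PE}(P)=\min_{x\in\operatorname{conv}P}\operatorname{ex}(x)=\max_{z\in\Delta}\ \min_{p\in P}U(z,p).\tag{1}$$

A population reaches a NE when its PE is zero.

## 3. Revisiting Exploration and Selection

Exploration decides which mixtures receive a response, and selection decides which response is kept. We leave both decisions unrestricted.

**Definition 3.1.** A *$\delta$-run* from a pure strategy $\pi_0$ is a sequence $\pi_0,\pi_1,\ldots$ in $\Delta$ in which each $\pi_{t+1}$ is a $\delta$-response to some mixture of $P_t=\{\pi_0,\ldots,\pi_t\}$. The run is *pure* if all its members are pure. It is *PE-greedy* if $\pi_{t+1}$ minimizes $\mathcal{PE}(P_t\cup\{y\})$ over all $\delta$-responses $y\in\Delta$ to mixtures of $P_t$.

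As in Zhang et al. (2026), one iteration adds one strategy. The PE-greedy rule is their objective (their Eq. 6), with $\delta$-responses in place of exact best responses.

Any PSRO variant with oracle error at most $\delta$ produces a $\delta$-run. This includes Global PSRO with any pool size, sampling distribution and selection score. It also includes maximizing payoff plus a diversity bonus with values in $[0,\delta]$. A lower bound for all $\delta$-runs therefore applies to all these methods.

## 4. Main Results

### 4.1 Stochastic Responses

A stochastic $\delta$-response may put mass $\delta/2$ on anything, including the equilibrium. Later responses can build on this mass, so lower bounds that track supports no longer apply. The following bound controls how fast the mass spreads.

**Theorem 4.1 (Lower bound for every selector).** *Let $\delta>0$ and let $n$ be an integer with $1\le n\le1/(8\sqrt\delta)$. There is a game with $n+1$ strategies and a pure NE, and an initial strategy, such that every $\delta$-run has $\mathcal{PE}(P_t)>1/4$ for all $t<n$. This holds even if each iteration adds any number of $\delta$-responses to mixtures of the current population.*

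The proof is in Appendix A.1. Up to a constant factor, no game is harder.

**Theorem 4.2 (A shortcut in every game).** *For every game, initial strategy $\pi_0$, NE $y^\star$ and $\delta>0$, some $\delta$-run adds $y^\star$ within $1+\lceil\sqrt{6/\delta}\,\rceil$ iterations. Each of its meta-strategies mixes only $\pi_0$ and the newest member of the population.*

The proof is in Appendix A.2. The run follows strategies $y$ that are best responses to $(1-s)\pi_0+sy$, as $s$ grows from $0$ to $1$. The slack of a step is controlled by the *product* of two monotone increments, so $T$ steps need a tolerance of only $O(T^{-2})$. Double oracle ends within $N-1$ iterations, so the optimal worst-case count is $\Theta(\min\{N,\delta^{-1/2}\})$.

Theorem 4.2 also covers an asymmetric zero-sum game $B$ with entries in $[-1,1]$. Apply it to the game on pairs with payoff $(B_{ij'}-B_{i'j})/2$ for $(i,j)$ against $(i',j')$. Slack in this game is the average of the two players' slacks, so each player adds $2\delta$-responses.

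### 4.2 The PE Objective

The PE-greedy rule also has a guarantee independent of $N$, but with a worse exponent.

**Theorem 4.3 (Rate of greedy selection).**

*(i) For every game and $\delta>0$, every PE-greedy $\delta$-run satisfies $\mathcal{PE}(P_{t+1})\le\max\{\mathcal{PE}(P_t)-\delta,0\}$. It reaches a NE within $\lceil1/\delta\rceil$ iterations.*

*(ii) Let $0<\delta\le1/32$ and $n=\lfloor1/(32\delta)\rfloor$. There is a game with $2n+2$ strategies, and an initial strategy, such that every PE-greedy $\delta$-run has $\mathcal{PE}(P_t)>1/8$ for all $t<n$.*

The proof is in Appendix A.3. In the hard game, the best immediate expansion uses up the whole tolerance. None remains for placing mass on strategies that become useful later. The loss occurs with an unlimited pool and exact PE values, so it comes from the objective itself.

### 4.3 Pure Responses

With pure responses, the size of the game matters again. Write

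$$\kappa(\alpha)=\frac{\log(2+N\alpha^2)}{\alpha^2}.$$

Below, $N_0$ is a sufficiently large absolute constant.

**Theorem 4.4 (Approximate equilibria).** *Let $0<\delta\le\varepsilon\le1/15$.*

*(i) In every game and from every initial strategy, some pure $\delta$-run reaches PE at most $\varepsilon$ within $O\big(\log(2+N\varepsilon^2)/(\varepsilon\delta)\big)$ iterations.*

*(ii) For $N\ge N_0$, there is a game with $N$ strategies and a pure NE, and an initial strategy, such that every pure $\delta$-run needs*

$$\Omega\Big(\min\Big\{N,\ \frac{\log(2+N\varepsilon\delta)}{\varepsilon\delta}\Big\}\Big)$$

*iterations to reach PE at most $\varepsilon$.*

The proof is in Appendix A.4. The bounds match for $N\ge(\varepsilon\delta)^{-2}$, and for all $N\ge\varepsilon^{-2}$ when $\delta=\varepsilon$.

The next result shows how far the $S+2$ shortcut of Zhang et al. (2026, Theorem 3.3) extends to arbitrary games.

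**Theorem 4.5 (Exact equilibria).** *Let $0<\delta\le1/6$.*

*(i) In every game with a NE of support size $S$, and from every initial strategy, some pure $\delta$-run reaches a NE within $\min\{N-1,\ S+O(\kappa(\delta))\}$ iterations.*

*(ii) For $N\ge N_0$ and odd $S\le N/2$, there is a game with $N$ strategies whose unique NE has support size $S$, and an initial strategy, such that every pure $\delta$-run needs $S+\Omega(\min\{N,\kappa(\delta)\})$ iterations to reach it.*

The proof is in Appendix A.5. The overhead depends neither on $S$ nor on how small the equilibrium probabilities are. The theorem also locates a threshold: for odd $S=o(N)$, linearly many iterations can be forced on every selector exactly when $\delta=O(N^{-1/2})$.

### 4.4 General-Sum Games

In a bimatrix game, each player keeps a population. In each iteration, each player adds a possibly stochastic $\delta$-response to a mixture of the other's population. PE is the least average regret of the two players over pairs of population mixtures.

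**Theorem 4.6 (No shortcut in general-sum games).** *For every $n\ge1$, there is an $(n+1)\times(2n+3)$ bimatrix game with payoffs in $[0,1]$ and a pure NE, and a pair of initial strategies, with the following property. For $\delta\le10^{-5}$, every $\delta$-run has PE greater than $10^{-9}$ at every iteration $t<n/21$.*

The proof is in Appendix A.6. Zhang et al. identify the difficulty of computing PE as the obstacle to a general-sum extension. Theorem 4.6 gives a second obstacle, which remains even if PE is available for free.

## 5. Related Work

**Iteration bounds.** Zhang & Sandholm (2024) prove exponential lower bounds for double oracle. Li & Huang (2026, Proposition 3.9) observe that the bigger-number game defeats every MSS under exact responses. Our zero-sum constructions are variants of that game. Hazan & Koren (2016) and Assos et al. (2023) study algorithms that access a game through oracles, whereas our selectors see the whole matrix. To our knowledge, the optimal dependence on the response tolerance has not been determined before.

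**Modified responses.** Dinh et al. (2022) treat approximation as an error to be tolerated. Anytime PSRO responds to a least-exploitable mixture, and Self-Play PSRO adds stochastic policies (McAleer et al., 2022a,b). Yao et al. (2023) connect diversity with PE. Softmax and perturbed responses give $\varepsilon$-equilibria in $O(\log N/\varepsilon^2)$ steps (Grigoriadis & Khachiyan, 1995; Dziwoki & Horčík, 2025). Theorem 4.4 shows that, for large $N$, capping the slack at $\delta<\varepsilon$ costs a further factor of order $\varepsilon/\delta$.

**Sparse strategies.** Logarithmic supports go back to Althöfer (1994) and Lipton & Young (1994); see Klein & Young (1999) for lower bounds. Grønlund et al. (2019) identify the sharp order $\kappa(\varepsilon)$ using discrepancy theory. Lemmas A.2 and A.4 are prefix and skew-symmetric versions of their bounds, and the former follows their halving scheme. These works do not require the strategies to arise as responses to one another.

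**Path following.** The path in Theorem 4.2 is the linear tracing procedure of Harsanyi (1975). Square-root step counts are familiar from the approximation of convex curves and regularization paths (Rote, 1992; Giesen et al., 2012). Lemma A.3 discretizes best-response dynamics (Hofbauer & Sorin, 2006). Theorem 4.6 combines imitation games (McLennan & Tourky, 2010) with the forward, backward and default motions of Hirsch et al. (1989).

## 6. Conclusions and Discussions

The worst-case power of global information in PSRO is governed by the response tolerance. With stochastic responses in zero-sum games, the limit is $\Theta(\delta^{-1/2})$ iterations, and one-step PE minimization misses it quadratically.

Our upper bounds count added strategies and do not bound the cost of finding them. In particular, a step of the tracing run may be as hard as solving the game. Whether practical response training can approach this rate is open. The logarithmic factors in Theorem 4.4 also need not match when $N<(\varepsilon\delta)^{-2}$ and $\delta\ll\varepsilon$.

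## A. Theoretical Analysis

Two tools are used repeatedly. For $v_1>\cdots>v_n>0$, the *chain* on $\{0,\ldots,n\}$ is the skew-symmetric matrix $M$ with $M_{ij}=v_i$ whenever $i>j$. Its last strategy is a pure NE. The second tool is a standard form of the minimax theorem.

**Lemma A.1.** *Let $B$ be skew-symmetric, let $b\in\mathbb R^N$, and let $C\subseteq\Delta$ be nonempty, compact and convex. The set of $y\in C$ that maximize $z\mapsto z^\top(b+By)$ over $C$ is nonempty, compact and convex.*

*Proof.* Put $g(z,y)=(z-y)^\top b+z^\top By$. The condition on $y$ is that $g(z,y)\le0$ for all $z\in C$. The function $g$ is affine in each argument, so these constraints define a compact convex set. Since $g(z,y)=-g(y,z)$, its minimax value is zero, and the set is nonempty. ∎

### A.1 Proof of Theorem 4.1

Put $\lambda=\sqrt\delta\le1/8$. Use the chain with $v_i=1-4i\lambda\ge1/2$, starting from strategy $0$.

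We claim that, for $t<n$, every member of $P_t$ has mass at most $\lambda$ on indices above $t$. This is clear for $t=0$. Suppose it holds at time $t$. Then it also holds for every $x\in\operatorname{conv}P_t$, and for $j\ge t+2$,

$$(Mx)_{t+1}-(Mx)_j\ \ge\ 4\lambda(1-\lambda)-2\lambda\ \ge\ \lambda.$$

Every such $j$ thus has slack at least $\lambda$ against $x$. A $\delta$-response gives these strategies total mass at most $\delta/\lambda=\lambda$. This proves the claim, however many responses are added.

For $t<n$, strategy $t+1$ therefore earns at least $(1-\lambda)/2-\lambda\ge5/16$ against every member of $P_t$. Now apply (1). ∎

### A.2 Proof of Theorem 4.2

**Step 1: The tracing set.** Let $\Gamma$ be the set of pairs $(s,y)\in[0,1]\times\Delta$ such that $y$ is an exact best response to $x=(1-s)\pi_0+sy$. It is compact, and it contains $(1,y^\star)$. By Lemma A.1, its fiber over each $s$ is nonempty and convex.

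It follows that $\Gamma$ is connected. Indeed, a partition of $\Gamma$ into two nonempty closed sets could not split any fiber, so it would project to such a partition of $[0,1]$.

For $(s,y)\in\Gamma$, put $d=r(y,\pi_0)$. We claim that

$$0\le d\le\min\{1,2s\}.\tag{2}$$

If $s<1$, then $(1-s)U(y,\pi_0)=\operatorname{ex}(x)\ge0$. If $s=1$, then $y$ is a NE. In both cases $U(y,\pi_0)\ge0$, so $d\le1$. Next, let $y_0$ be an exact best response to $\pi_0$. Then

$$0\le U(y-y_0,x)=-(1-s)d-sU(y_0,y).$$

Hence $d\le s+sd\le2s$.

**Step 2: The slack of one step.** Take $(s,y),(s',y')\in\Gamma$, with associated $x,d$ and $x',d'$. Since $y$ and $y'$ are exact best responses to $x$ and $x'$,

$$r(y',x)=(1-s)(d'-d)-s\,U(y',y),$$

$$r(y,x')=-(1-s')(d'-d)+s'\,U(y',y).$$

Eliminating $U(y',y)$ gives

$$s'\,r(y',x)+s\,r(y,x')=(s'-s)(d'-d).\tag{3}$$

The left side is nonnegative, so $s$ and $d$ never move in opposite directions.

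Define $\psi=\sqrt s+\sqrt d$ on $\Gamma$, and suppose $\psi'>\psi$. Then $s'\ge s$ and $d'\ge d$, and $s'>0$ by (2). Using (3) and then (2),

$$r(y',x)\le\frac{(s'-s)(d'-d)}{s'}\le4\sqrt{\frac{d'}{s'}}\,\big(\sqrt{s'}-\sqrt s\big)\big(\sqrt{d'}-\sqrt d\big)\le\sqrt2\,(\psi'-\psi)^2.\tag{4}$$

**Step 3: The run.** The continuous function $\psi$ equals $0$ at $(0,y_0)$ and some $\psi^\star\in[1,2]$ at $(1,y^\star)$. Let $T=\lceil\sqrt{6/\delta}\,\rceil$. By connectedness, we can choose $(s_k,y_k)\in\Gamma$ with $\psi=k\psi^\star/T$ for $0\le k\le T$, beginning at $(0,y_0)$ and ending at $(1,y^\star)$.

Add $y_0,\ldots,y_T$ in order. The first is a best response to $\pi_0$. By (4), the slack of $y_{k+1}$ against $(1-s_k)\pi_0+s_ky_k$ is at most $4\sqrt2/T^2\le\delta$. ∎

### A.3 Proof of Theorem 4.3

**Part One: Guaranteed progress.** Put $\theta=\max\{\mathcal{PE}(P_t)-\delta,0\}$ and

$$C=\{z\in\Delta:\ U(z,p)\ge\theta\text{ for all }p\in P_t\}.$$

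This set is nonempty by (1). Lemma A.1 gives $y\in C$ with $U(z,y)\le0$ for all $z\in C$.

If $x$ is a least-exploitable mixture of $P_t$, then $U(y,x)\ge\theta\ge\operatorname{ex}(x)-\delta$. So $y$ is a permitted response. If $\mathcal{PE}(P_t\cup\{y\})>\theta$, then (1) gives $z\in C$ with $U(z,y)>\theta\ge0$, a contradiction. The greedy choice is at least as good as $y$. Since $\mathcal{PE}(P_0)\le1$, this proves (i).

**Part Two: The hard game.** Let $M$ be the chain with $v_i=1/4-4i\delta\ge1/8$. The strategies are $e_0,\ldots,e_n$ and $g_0,\ldots,g_n$, with

$$U(e_i,e_j)=M_{ij},\qquad U(g_i,e_j)=M_{ij}+\delta,\qquad U(g_i,g_j)=\operatorname{sign}(i-j).$$

The remaining entries follow by skew-symmetry. Start from $e_0$. For $t<n$, put $V_t=v_{t+1}+\delta$, and note that $\operatorname{ex}(e_t)=V_t$.

We show by induction that, for $t<n$,

$$P_t\subset\operatorname{conv}\{e_0,\ldots,e_t\}\quad\text{and}\quad\mathcal{PE}(P_t)=V_t.$$

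This implies (ii), and it holds for $t=0$. Assume it for some $t\le n-2$. Against any $x\in\operatorname{conv}P_t$:

- $g_{t+1}$ earns $V_t$;
- each $g_j$ with $j\ge t+2$ earns at most $V_t-4\delta$;
- each $e_i$ earns exactly $\delta$ less than $g_i$.

In particular, $e_{t+1}$ is a $\delta$-response to a least-exploitable mixture. The greedy choice $y$ therefore satisfies

$$\mathcal{PE}(P_t\cup\{y\})\le\operatorname{ex}(e_{t+1})=V_{t+1}.\tag{5}$$

Let $\eta$ be the mass of $y$ on the strategies $g_i$. Let $\lambda$ be its mass on strategies of either type with index at least $t+2$. By the three facts above, the slack of $y$ against any mixture of $P_t$ is at least $(1-\eta)\delta+4\delta\lambda$. Hence $\lambda\le\eta/4$.

Suppose $\eta>0$, and write $V=V_{t+1}\le1/4$. For $i\le t+1$, strategy $g_{t+2}$ earns $V$ against $e_i$ and $1$ against $g_i$. Thus

$$U(g_{t+2},y)-V\ \ge\ (\eta-\lambda)(1-V)-\lambda(1+V)\ =\ \eta(1-V)-2\lambda\ >\ 0.$$

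For small $\gamma>0$, the mixture $(1-\gamma)g_{t+2}+\gamma g_{t+1}$ then earns more than $V$ against $y$. It earns $V+4\delta\gamma$ against every member of $P_t$. By (1), this contradicts (5).

So $\eta=\lambda=0$, and $y\in\operatorname{conv}\{e_0,\ldots,e_{t+1}\}$. Strategy $g_{t+2}$ earns $V$ against the whole new population, so equality holds in (5). ∎

*Remark.* Global PSRO also adds, in each round, an evaluation response to a least-exploitable mixture. The invariant survives if that response is the next $e_i$, which is a valid $\delta$-response. We do not claim (ii) for other evaluation responses.

### A.4 Proof of Theorem 4.4

**Roadmap.** For the upper bound, we follow best-response dynamics for a short time and replace the trajectory by a few pure strategies. All prefixes of the trajectory must be preserved, so that each retained strategy is still a near-best response when its turn comes. For the lower bound, we arrange games without sparse approximate equilibria along a chain.

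We use the partial coloring lemma of Lovett & Meka (2012, Theorem 4), with its approximation parameter sent to zero by compactness:

> If $w_1,\ldots,w_q\in\mathbb R^n$ and $c_1,\ldots,c_q\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$, then some $\chi\in[-1,1]^n$ has at least $n/2$ entries equal to $\pm1$ and satisfies $|\langle w_j,\chi\rangle|\le c_j\|w_j\|_2$ for all $j$.

**Lemma A.2 (Prefix sparsification).** *Consider a finite list of vectors $u_j\in[-1,1]^{N+1}$, real numbers $\beta_j$, and probabilities $p_j$ summing to one. For $0<\alpha\le2$, there is a probability vector $p'$ with $O(\kappa(\alpha))$ nonzero entries such that $\sum_jp'_j\beta_j=\sum_jp_j\beta_j$ and*

$$\Big\|\sum_{j\le l}(p'_j-p_j)u_j\Big\|_\infty\le\alpha\quad\text{for every }l.$$

*Proof.* Suppose the current probability vector has $m\ge128$ nonzero entries. The $n=\lceil m/2\rceil$ smallest of them are each at most $1/n$. Keep these $n$ indices in list order and bisect them recursively. At depth $\ell$ there are at most $2^\ell$ intervals, each of size at most $2n/2^\ell$. Every prefix is a disjoint union of at most one interval per depth.

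For each depth-$\ell$ interval and each coordinate $i$, form the vector with entries $p_ju_{j,i}$ on that interval and zero elsewhere. Its norm is at most $\sqrt{2/(n2^\ell)}$. Give it the threshold

$$c_\ell=4\sqrt{\ln(4^\ell K)},\qquad K=2+64(N+1)/n.$$

These vectors contribute at most $2(N+1)/K\le n/32$ to the sum in the partial coloring lemma. Give the two vectors $(p_j)$ and $(p_j\beta_j)$, restricted to the $n$ indices, threshold zero. They contribute $2\le n/32$.

Take $\chi$ from the lemma. After negating it if necessary, at least $n/4$ of its entries equal $-1$. Replace $p_j$ by $p_j(1+\chi_j)$ on the $n$ indices. This preserves nonnegativity, total mass and $\sum_jp_j\beta_j$, and leaves at most $7m/8$ nonzero entries. Each prefix sum changes by at most

$$\sum_{\ell\ge0}c_\ell\sqrt{\frac{2}{n2^\ell}}=O\Big(\sqrt{\frac{\log(2+N/m)}{m}}\Big).$$

Repeat until at most $k=\lceil C\kappa(\alpha)\rceil$ entries remain, where $C$ is a large constant. The support sizes decrease geometrically, so the total error is $O(\sqrt{\log(2+N/k)/k})$. For large $C$ we have $k\ge\max\{128,\alpha^{-2}\}$, and this error is at most $\alpha$. ∎

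The next lemma allows a fixed background vector $b\in\mathbb R^N$, which Appendix A.5 will need. For $z\in\Delta$, define

$$G(z)=\max_i(b+Az)_i-b^\top z.$$

Call a pure strategy $i$ *$\gamma$-admissible* if $(b+Az)_i\ge\max_j(b+Az)_j-\gamma$ for some mixture $z$ of the current population.

**Lemma A.3 (Descent).** *Let $0<\gamma\le\varepsilon\le1$, and suppose some population mixture has $G\le4$. By successively adding $O(\log(2+N\varepsilon^2)/(\varepsilon\gamma))$ $\gamma$-admissible strategies, one can obtain a population mixture with $G\le\varepsilon$.*

*Proof.* Fix $v\in[\gamma,8]$. We show how to pass from $G\le v$ to $G\le v/2$ by a sequence of blocks. Put $\alpha=v/4$ and $h=\gamma/(2v)$, so that $h\alpha=\gamma/8$. Choose an integer $L$ with $\eta=h/L\le\gamma/8$. Write $|X|$ for the total mass of a nonnegative vector $X$.

**Step 1: An ideal block.** The matrix $\tilde A_{ij}=A_{ij}+b_i-b_j$ is skew-symmetric, and $G(z)=\max_i(\tilde Az)_i$. Let $X_0=z$ be the current mixture. For $\ell=1,\ldots,L$, Lemma A.1 gives $y_\ell\in\Delta$ supported on the largest coordinates of $\tilde AX_\ell$, where $X_\ell=X_{\ell-1}+\eta y_\ell$. Then

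$$\max_i(\tilde AX_\ell)_i=y_\ell^\top\tilde AX_{\ell-1}\le\max_i(\tilde AX_{\ell-1})_i.\tag{6}$$

Every strategy in the support of $y_\ell$ also indexes a largest coordinate of $b+AX_\ell/|X_\ell|$.

**Step 2: Sparsification.** List the pairs $(\ell,i)$ with $y_\ell(i)>0$ in order of $\ell$. Give the pair $(\ell,i)$ probability $y_\ell(i)/L$, the number $b_i$, and the vector formed by column $i$ of $A$ with a $1$ appended. Apply Lemma A.2 with accuracy $\alpha$, and add the retained strategies in order.

Consider a retained pair $(\ell,i)$. Let $X'$ be $z$ plus $h$ times the reweighted prefix strictly before this pair. Then $X'/|X'|$ is a mixture of the current population. With the original weights, the same vector would differ from $X_\ell$ by mass at most $\eta$. Hence

$$\|A(X'-X_\ell)\|_\infty\le\eta+h\alpha\le\gamma/4,\qquad\big||X'|-|X_\ell|\big|\le\gamma/4.$$

Since $|X'|\ge1$, the vectors $AX'/|X'|$ and $AX_\ell/|X_\ell|$ differ by at most $\gamma/2$ in each coordinate. So $i$ is $\gamma$-admissible.

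**Step 3: Progress.** Let $X''$ be $z$ plus $h$ times the whole reweighted list. It has mass $1+h$ and satisfies $b^\top X''=b^\top X_L$. By (6), the mixture $z'=X''/(1+h)$ has

$$G(z')\le\frac{G(z)+h\alpha}{1+h},\qquad\text{that is,}\qquad G(z')-\frac v4\le\frac{G(z)-v/4}{1+h}.$$

Since $(1+h)^{\lceil2/h\rceil}\ge3$, after $\lceil2/h\rceil=O(v/\gamma)$ blocks we have $G\le v/2$. Each block adds $O(\kappa(v))$ strategies.

Apply this with $v=2^j\varepsilon$, starting from the least $j$ with $v\ge4$ and ending at $j=1$. The total number of strategies added is of order

$$\sum_{j\ge1}\frac{\log(2+4^jN\varepsilon^2)}{2^j\varepsilon\gamma}=O\Big(\frac{\log(2+N\varepsilon^2)}{\varepsilon\gamma}\Big).\qquad∎$$

**Lemma A.4 (No sparse approximate equilibria).** *There is a constant $C_0$ with the following property. If $0<\alpha\le1/3$ and $n\alpha^2\ge C_0$, there are a game $R$ with $n$ strategies and an integer $k=\Omega(\alpha^{-2}\log(n\alpha^2))$ such that every mixture of at most $k$ pure strategies has exploitability greater than $\alpha$.*

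*Proof.* Put $q=n\alpha^2$, $g=\lfloor(\ln q)/6\rfloor$ and $k=\lfloor g/(9\alpha^2)\rfloor$. For large $C_0$, we have $1\le g\le k\le n/4$ and $9q/g\le n/k\le18q/g$.

Let $x$ be a probability vector on $k$ coordinates, and let $\xi$ consist of independent uniform signs. Split the coordinates into $g$ groups of size at most $2k/g$. For a group $H$, the sum $Z=\sum_{j\in H}\xi_jx_j$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $Z\ge\|x_H\|_2/2$ with probability at least $3/32>e^{-3}$. If this happens in every group, then $\xi^\top x\ge\sqrt{g/(8k)}>\alpha$. Therefore

$$\Pr[\xi^\top x>\alpha]\ge e^{-3g}.\tag{7}$$

Choose the entries of $R$ above the diagonal as independent uniform signs. Suppose the conclusion fails on a set $Q$ of $k$ strategies. Then the polytope of mixtures $x$ on $Q$ with $(Rx)_i\le\alpha$ for all $i\notin Q$ is nonempty. A vertex of this polytope is determined by its zero coordinates and at most $k$ tight rows.

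There are at most $(en/k)^{3k}$ choices of $Q$, zero coordinates and tight rows. Fix one choice and condition on those rows, which fixes the candidate vertex. At least $n/2$ other rows outside $Q$ remain independent on the columns $Q$. By (7), the total failure probability is at most

$$\exp\big(3k\ln(en/k)-ne^{-3g}/2\big).$$

Since $e^{3g}\le\sqrt q$ and $n/k=\Theta(q/\log q)$, this is below one for large $C_0$. ∎

**Proof of (i).** Apply Lemma A.3 with $b=0$ and $\gamma=\delta$. Then $G=\operatorname{ex}$, and admissible strategies are $\delta$-responses.

**Proof of (ii).** Take $N_0\ge225C_0$. If $N\varepsilon\delta<C_0$, increase $\delta$, and if necessary $\varepsilon$, until equality holds, keeping $\delta\le\varepsilon\le1/15$. This only helps the selector, and the bound below then becomes $\Omega(N)$. So assume $N\varepsilon\delta\ge C_0$.

Let $L=\lfloor\varepsilon/\delta\rfloor$ and $n=\lfloor(N-1)/L\rfloor\ge N/(2L)$. Take $R$ and $k$ from Lemma A.4 with $\alpha=5\varepsilon$, which is possible because $n\alpha^2\ge N\varepsilon\delta$.

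Form layers $1,\ldots,L$, each a copy of $R$. The remaining strategies form layer $L+1$ and draw against one another. Every strategy in layer $j$ earns

$$v_j=2\varepsilon+2\delta(L+1-j)\in[2\varepsilon,4\varepsilon]$$

against every strategy in a lower layer. Each strategy in the last layer is a pure NE. Start in layer $1$.

Fix $j\le L$, and consider the first addition of a strategy from a layer above $j$. That strategy earns at most $v_{j+1}$ against the population. Suppose the population has at most $k$ members in layer $j$. By Lemma A.4 and (1), some mixture on layer $j$ earns more than $5\varepsilon\ge v_{j+1}+\delta$ against each of them. The same mixture earns $v_{j+1}+2\delta$ against all lower layers. The added strategy then has slack greater than $\delta$ against every population mixture, which is impossible.

Until a strategy from the last layer is added, PE is at least $2\varepsilon$. By that time, the population contains more than $k$ strategies from each of the first $L$ layers. This takes at least $Lk=\Omega(\log(2+N\varepsilon\delta)/(\varepsilon\delta))$ iterations. ∎

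### A.5 Proof of Theorem 4.5

**Part One: Collecting the support.** Fix a NE $y^\star$ of support size $S$. Then $Ay^\star\le0$, with equality on its support.

We proceed in stages. At the start of a stage, write $y^\star=w+m\hat y$. Here $w$ is the restriction of $y^\star$ to the population, $m>0$ is the missing mass, and $\hat y\in\Delta$ is supported on the missing strategies.

If $m\le\delta/4$, put $x=w+m\pi_0$. Then $\|A(x-y^\star)\|_\infty\le2m$, so every missing support strategy has slack at most $4m\le\delta$ against $x$. Add them all and stop.

Otherwise, put $b=Aw/m=Ay^\star/m-A\hat y$. All coordinates of $b$ are at most $1$, and those on the support of $y^\star$ are at least $-1$. If $w\ne0$, any pure strategy in the support of $w$ therefore has $G\le3$. If $w=0$, then $b=0$ and $G\le1$.

Apply Lemma A.3 with $\gamma=\varepsilon=\delta/(4m)$. Since $A(w+mz)=m(b+Az)$, every admissible strategy is a $\delta$-response to a population mixture. We obtain $z$ such that $x=w+mz$ satisfies $r(z,x)=mG(z)\le\delta/4$.

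The missing part of the equilibrium does at least as well as $z$ against $x$, because

$$m\,U(\hat y-z,x)=U(y^\star-x,x)=U(y^\star,x)\ge0.$$

Hence $r(\hat y,x)\le\delta/4$. By Markov's inequality, at least three quarters of the mass of $\hat y$ lies on pure $\delta$-responses to $x$. Add those that are not yet present. The missing mass is now at most $m/4$.

The call to Lemma A.3 in this stage adds a number of strategies of order

$$\frac{m^2}{\delta^2}\log\Big(2+\frac{N\delta^2}{m^2}\Big)\le\frac{m^2}{\delta^2}\Big(\log(2+N\delta^2)+2\log\frac1m\Big)=O\big(m\,\kappa(\delta)\big).$$

Since $m$ decreases geometrically, these costs sum to $O(\kappa(\delta))$. All other additions are distinct members of the support of $y^\star$, so there are at most $S$ of them. Deleting repeated strategies also bounds the length by $N-1$. This proves (i).

**Part Two: The lower bound.** As in Appendix A.4, increasing $\delta$ lets us assume $N\delta^2\ge C_0$. Take an outer block $R$ with $N-S$ strategies from Lemma A.4, using $\alpha=2\delta$. Its parameter satisfies $k=\Omega(\kappa(\delta))$.

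Add $S$ inner strategies, each earning $\delta$ against every outer strategy. If $S\ge3$, arrange the inner strategies in a cycle: each earns $1$ against its predecessor, $-1$ against its successor, and $0$ against the other inner strategies.

The uniform inner mixture earns $\delta$ times the opponent's outer mass, so a NE has no outer mass. On the cycle, the equilibrium conditions are $x_{i-1}\le x_{i+1}$ for all $i$. As $S$ is odd, the uniform inner mixture is the unique NE.

Start from an outer strategy. While the population consists of at most $k$ outer strategies, each of its mixtures has exploitability greater than $2\delta$. No inner strategy is then a $\delta$-response. The run must therefore add at least $k$ outer strategies, as well as all $S$ inner ones. ∎

### A.6 Proof of Theorem 4.6

**The game.** The row player chooses a position $q\in\{0,\ldots,n\}$. The column player chooses $D$, or one of $F_p,B_p$ with index $p\in\{0,\ldots,n\}$. Let $K(d)=\max\{0,1-d^2/400\}$. Each column strategy has a payoff and a target position:

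| Strategy | Column payoff against $q$ | Target |
|---|---|---|
| $F_p$ | $K(p-q)$ | $\min\{p+1,n\}$ |
| $B_p$ | $(K(p-q)+0.98)/2$ | $\max\{p-1,0\}$ |
| $D$ | $0.97$ | $0$ |

The row player earns $1/2$ for choosing the target, plus $1/100$ for choosing position $0$. The pair $(n,F_n)$ is a pure NE. Start from $(0,D)$.

**Step 1: Populations advance slowly.** We claim that, at time $t$, every member of either population has mass at most $1/100$ on positions or indices above $21t$. This holds initially. Assume it at time $t$.

Against a mixture of the row population, a column strategy with index above $21(t+1)$ earns less than $1/2$, while $D$ earns $0.97$. Against a mixture of the column population, a position above $21(t+1)$ earns at most $1/200$, while position $0$ earns at least $1/100$. All these distant strategies thus have slack at least $1/200$. A $\delta$-response gives them mass at most $200\delta\le1/100$, which proves the claim.

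Put $\zeta=10^{-4}$. It remains to show that if both regrets at a profile $(x,y)$ are at most $\zeta^2$, then $x(n)\ge1-\zeta$. Step 1 rules this out for $t<n/21$, so PE is then greater than $10^{-9}$.

**Step 2: Approximate equilibria are concentrated.** Call a pure strategy *good* if it is a $\zeta$-response at $(x,y)$. By Markov's inequality, each player puts mass at least $1-\zeta$ on good strategies.

Let $\phi(p)=\mathbb E_{q\sim x}K(p-q)$ and $H=\max_p\phi(p)$. Let $J$ be the set of $p$ for which $F_p$ or $B_p$ is good. Comparing with strategies of the same type, and with $D$, gives

$$\phi(p)\ge H-2\zeta\quad\text{and}\quad\phi(p)\ge0.95\qquad(p\in J).\tag{8}$$

For $p,p'\in J$, some $q$ has $K(p-q)+K(p'-q)\ge1.9$. Then $(p-q)^2+(p'-q)^2\le40$, so $|p-p'|\le8$. There are therefore at most $19$ good column strategies.

Let $I$ be the set of their targets. Some position earns at least $(1-\zeta)/38>1/40$. Positions outside $I$ earn at most $\zeta/2+1/100$, so they are not good. Hence $x(I)\ge1-\zeta$.

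**Step 3: The case $H<0.97$ is impossible.** Here the best $B_p$ earns more than $H+0.005$, so no $F_p$ is good. If $J\subseteq\{0,1\}$, then $I=\{0\}$ and $H\ge1-\zeta$, a contradiction.

Otherwise let $p=\max J$, so that every $q\in I$ satisfies $q\le p-1$. For such $q$ we have $K(p-1-q)\ge K(p-q)$, with a difference of at least $1/400$ whenever $K(p-q)>0$. By (8), positions with $K(p-q)>0$ carry mass at least $0.95$. Thus

$$\phi(p-1)-\phi(p)\ge\frac{0.95-\zeta}{400}-\zeta>2\zeta,$$

which contradicts (8).

**Step 4: The case $H\ge0.97$.** Some $B_p$ earns at least $0.975$, so $D$ is not good. Hence $I$ lies in the interval $Z$ of positions from $\min J-1$ to $\max J+1$, which has diameter at most $10$.

Let $\mu$ and $\sigma^2$ be the mean and variance of $x$ conditioned on $I$. For $p\in Z$,

$$\Big|\phi(p)-1+\frac{(p-\mu)^2+\sigma^2}{400}\Big|\le\zeta.$$

Compare any $p\in J$ with the integer nearest to $\mu$. By (8), $(p-\mu)^2\le1/4+1600\zeta<1$. Every point of $I$ is therefore within $2$ of $\mu$, so $\sigma^2\le4$ and

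$$H\ge1-\frac{1/4+4}{400}-\zeta>0.985.$$

Every $B_p$ now earns less than $H-0.0025$, so only strategies $F_p$ are good. If $\min J<n$, all their targets are at least $\min J+1$, which contradicts $|\min J-\mu|<1$. Thus $J=I=\{n\}$ and $x(n)\ge1-\zeta$. ∎
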